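\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nH}[1]{\|#1\|_{H_0^1}}
\newcommand{\nL}[1]{\|#1\|_{L_2}}

\title{Order-Optimal Interpolatory Hierarchical Bases for Standard and Energy-Optimized Sparse Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oswald \cite{O2018} showed that the hierarchical basis preconditioner on the standard sparse grid space of level $k$ in dimension $d$ has condition number of order $k^{d-1}2^{k(d-1)/d}$. We determine how far this can be lowered by any basis of the same space whose partial sums still interpolate on all subgrids. Up to constants depending on $d$, the optimum is $k^2$ for $d=2$ and
$$
2^{\theta k},\qquad \theta=\max_{s=1,\ldots,d-2}\frac{s(d-1-s)}{(s+1)(d-1)},
$$
for $d\ge3$. For $d=3$ this replaces $k^22^{2k/3}$ by $2^{k/4}$. The optimal order is attained by narrowing and rescaling the hat functions, a change of basis of linear cost. We also find the optimal order for the energy-optimized sparse grid spaces with fixed parameter and, if $d=2$, for every finite monotone index set.
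\end{abstract}

\section{Introduction}\label{sec1}
We study preconditioning by a change of basis for sparse grid discretizations of symmetric $H_0^1$-elliptic problems on $[0,1]^d$, $d\ge2$. The usual hierarchical basis (HB) of the standard sparse grid space $S_k$ is a section of the tensor-product Faber--Schauder system \cite{BG2004}. Its condition number after Jacobi scaling was estimated by Griebel and Oswald \cite{GO1994} for $d=2,3$. Oswald \cite{O2018} found the exact order
\begin{equation}\label{FS}
\kappa_{S_k,HB}\approx k^{d-1}2^{k(d-1)/d}
\end{equation}
for all $d\ge2$, and its analog for the energy-optimized spaces $S_k^a$ of \cite{GK2009}. Prewavelet bases have bounded condition numbers. However, they give up the main attraction of the Faber--Schauder basis, namely that its partial sums are interpolants. We ask how much of the growth in (\ref{FS}) is forced by this property.

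Let $\Lambda\subset\mathbb{N}^d$ be a finite monotone index set, $S_\Lambda$ the associated space of piecewise $d$-linear functions, and $\Sigma(\Lambda)$ its grid. Each grid point $P$ has a level $\ell(P)\in\Lambda$ (definitions are in Section \ref{sec2}). We call a basis $\Psi=\{\psi_P\}_{P\in\Sigma(\Lambda)}$ of $S_\Lambda$ an \emph{interpolatory HB} if, for all $P,Q\in\Sigma(\Lambda)$,
\begin{equation}\label{H}
\psi_P(Q)=0\qquad\mbox{unless}\quad \ell(Q)\ge\ell(P)\ \mbox{componentwise}.
\end{equation}
This says exactly that the partial sum of any expansion over any monotone $\Gamma\subset\Lambda$ interpolates on $\Sigma(\Gamma)$. A similar triangularity condition defines hierarchical bases in \cite[Section 6]{CD2015}. Condition (\ref{H}) allows arbitrary scalings, exact solvers on the dyadic blocks, and every basis whose functions are supported within the supports of the corresponding Faber--Schauder functions. The $\psi_P$ need not be local or of product form, and they may depend on $\Lambda$ and on the differential operator.

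Let $\kappa(\Psi)$ be the spectral condition number of the matrix with entries $(\nabla\psi_P,\nabla\psi_Q)_{L_2}$. Passing to another symmetric elliptic form changes it at most by the ratio of the ellipticity constants. Our subject is
$$
\kappa^*_\Lambda:=\inf\{\kappa(\Psi):\ \Psi\mbox{ is an interpolatory HB of }S_\Lambda\}.
$$
We find its exact order for $S_k$ and $S_k^a$, with $d$ and $a$ fixed, and for all $\Lambda$ if $d=2$. For $S_k$, the exponential growth can be removed if $d=2$. If $d\ge3$ it cannot, but its rate can always be lowered.

In Section \ref{sec3} we construct an interpolatory HB consisting of narrowed hat functions. On coarse levels it is the isotropic HB of Yserentant \cite{Y1986}. On fine levels it takes nodal functions of anisotropic full grids and omits nodes that are already accounted for. Bases of this last type were used for implementing two-dimensional sparse grid methods by Russell and Madden \cite{RM2015}. Section \ref{sec4} contains lower bounds for all interpolatory HB; we know of no earlier bounds for this class. The main one also applies to redundant discrete norms built from full grid interpolants. In Section \ref{sec5} we state the theorem and show that the bounds match.

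\section{Notation and auxiliary facts}\label{sec2}
\subsection{Hat functions and discretization spaces}
Let $\mathbb{N}=\{1,2,\ldots\}$ and $\one=(1,\ldots,1)$. Multi-indices are ordered componentwise, $\vee$ and $\wedge$ denote the componentwise maximum and minimum, and $\beta_A$ is the restriction of $\beta$ to the positions in $A$. A set $\Lambda\subset\mathbb{N}^d$ is monotone if $\beta'\le\beta\in\Lambda$ implies $\beta'\in\Lambda$. Throughout, $\Lambda$ is finite, nonempty and monotone, and
$$
j_\Lambda:=\max\{j:\ j\one\in\Lambda\}.
$$
The positive constants $c,C$, and those hidden in $\approx$ and $O(\cdot)$, depend only on $d$ and, where it occurs, on the parameter $a$. We put $\nH{v}=\nL{\nabla v}$.

Let $\Sigma_\beta$ be the set of interior nodes of the tensor-product grid with step-sizes $2^{-\beta_i}$. Let $V_\beta$ be the $d$-linear finite element space on this grid with zero boundary values, and $I_\beta$ the nodal interpolation onto $V_\beta$. The nodal basis of $V_\beta$ is
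$$
\phi_{\beta,P}(x)=\prod_{i=1}^d(1-2^{\beta_i}|x_i-P_i|)_+,\qquad P\in\Sigma_\beta.
$$
The level $\ell(P)$ is the smallest $\beta$ with $P\in\Sigma_\beta$, and the Faber--Schauder function at $P$ is $\phi_{\ell(P),P}$. For any finite $F\subset\mathbb{N}^d$, set
$$
\Sigma(F)=\{P:\ \ell(P)\in F\},\qquad S_F=\mathrm{span}\{\phi_{\ell(P),P}:\ P\in\Sigma(F)\}.
$$
The Faber--Schauder basis satisfies (\ref{H}), and interpolation from $S_\Lambda$ on $\Sigma(\Lambda)$ is uniquely solvable. The operator $I_\beta$ retains the Faber--Schauder terms of level $\le\beta$, so $I_\beta I_\gamma=I_{\beta\wedge\gamma}$.

We use three known facts, see \cite[(8), (9), (19)]{O2018} and \cite{O1994}. The first is the stability of the nodal basis,
\begin{equation}\label{L2}
\nL{v}^2\approx2^{-|\beta|_1}\sum_{P\in\Sigma_\beta}v(P)^2,\qquad v\in V_\beta.
\end{equation}
Next, let $W_\gamma$ be the $L_2$ orthogonal complement in $V_\gamma$ of the sum of all $V_\beta$ with $\beta\le\gamma$, $\beta\ne\gamma$. Every $v\in S_\Lambda$ has a unique prewavelet decomposition $v=\sum_{\gamma\in\Lambda}w_\gamma$ with $w_\gamma\in W_\gamma$, and
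\begin{equation}\label{PW}
\nH{v}^2\approx\sum_{\gamma\in\Lambda}4^{|\gamma|_\infty}\nL{w_\gamma}^2.
\end{equation}
Finally,
\begin{equation}\label{BPX}
\Big\|\sum_jv_j\Big\|_{H_0^1}^2\le C\sum_j4^j\nL{v_j}^2,\qquad v_j\in V_{j\one}.
\end{equation}
Since $I_\beta v=I_{\beta\wedge\gamma}v$ for $v\in V_\gamma$, two applications of (\ref{L2}) give
\begin{equation}\label{Int}
\nL{I_\beta v}^2\le C2^{|(\gamma-\beta)_+|_1}\nL{v}^2,\qquad v\in V_\gamma.
\end{equation}

\subsection{Interpolatory bases and sampling forms}
Let $\Psi$ be an interpolatory HB, and write $v=\sum_Pc_P(v)\psi_P$. For monotone $\Gamma\subset\Lambda$ we have
\begin{equation}\label{Span}
\mathrm{span}\{\psi_P:\ \ell(P)\notin\Gamma\}=\{v\in S_\Lambda:\ v=0\mbox{ on }\Sigma(\Gamma)\}=S_{\Lambda\setminus\Gamma}.
\end{equation}
Indeed, by (\ref{H}) the first and third spaces lie in the second, and all three have dimension $|\Sigma(\Lambda\setminus\Gamma)|$.

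The choice $\Gamma=\{\beta':\beta'\le\beta\}$ shows that $c_P(v)=c_P(I_\beta v)$ if $\ell(P)=\beta$. This suggests a wider class. A \emph{sampling form} is a positive definite quadratic form on $S_\Lambda$ of the type
$$
q(v)=\sum_{\beta\in\Lambda}q_\beta(I_\beta v),
$$
where the $q_\beta$ are arbitrary positive semi-definite quadratic forms on $V_\beta$. Let $\kappa(q)$ be the ratio of the largest and the smallest value of $q(v)/\nH{v}^2$ on $S_\Lambda\setminus\{0\}$, and let $\kappa^\circ_\Lambda$ be the infimum of $\kappa(q)$ over all sampling forms. Since $q(v)=\sum_Pc_P(v)^2$ is a sampling form with $\kappa(q)=\kappa(\Psi)$,
\begin{equation}\label{Comp}
1\le\kappa^\circ_\Lambda\le\kappa^*_\Lambda.
\end{equation}

\subsection{Standard and energy-optimized index sets}
For $-\infty<a<1$ and $k\in\mathbb{N}$, the space $S_k^a$ has the index set
$$
\Lambda_{k,a}=\{\beta\in\mathbb{N}^d:\ |\beta|_1-a|\beta|_\infty\le(1-a)k+d-1\},
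$$
and $S_k=S_k^0$. Put $b=1-a>0$ and $g(y)=b(k-y)+d-1$. Then
\begin{equation}\label{g}
\beta\in\Lambda_{k,a}\quad\Longleftrightarrow\quad|\beta|_1-|\beta|_\infty\le g(|\beta|_\infty).
\end{equation}
In particular, $|\beta|_\infty\le k$ on $\Lambda_{k,a}$. For $s=0,\ldots,d-1$ let
$$
\sigma_s=\frac{s}{d-1},\qquad \xi_s=\frac{bk+d-1}{b+s},\qquad\mbox{so that}\quad g(\xi_s)=s\xi_s.
$$
Up to $O(1)$, the number $\xi_s$ is the finest level that can be reached in $s+1$ directions at once. We have $j_{\Lambda_{k,a}}=\lfloor\xi_{d-1}\rfloor$. For $d\ge3$ define, with maxima over integers $s$,
\begin{equation}\label{theta}
\theta=\max_{1\le s\le d-2}\frac{b}{b+s}\cdot\frac{s(d-1-s)}{d-1},\qquad
\theta'=\max_{2\le s\le d-1}\frac{b}{b+s}\cdot\frac{2(s-1)}{s+1}.
\end{equation}
Both are positive. Over the same ranges of $s$,
\begin{equation}\label{theta2}
\max_s\,s(1-\sigma_s)\xi_s=\theta k+O(1),\qquad \max_s\frac{2(s-1)}{s+1}\xi_s=\theta'k+O(1).
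\end{equation}

\section{Upper estimates: narrowed hat functions}\label{sec3}
\subsection{The basis}
We keep one hat function per grid point, but shorten the longest sides of its support for as long as it stays in $S_\Lambda$. Call $\tau\in\mathbb{N}^d$ balanced if $\tau_1\ge\ldots\ge\tau_d\ge\tau_1-1$. The balanced indices form a chain that contains all $j\one$, and consecutive members differ by a unit vector. Fix a coarsest level $l$ with $1\le l\le j_\Lambda$. For $\beta\in\Lambda$ let $j(\beta)=\max(l,|\beta|_\infty)$, and let $\omega(\beta)$ be the largest member of the chain
\begin{equation}\label{Chain}
\{\beta\vee\tau:\ \tau\mbox{ balanced},\ \tau\le j(\beta)\one\}
\end{equation}
that belongs to $\Lambda$. Then $\omega(\beta)\ge\beta$ and $|\omega(\beta)|_\infty=j(\beta)$. Let $\Omega$ be the range of this map and $F_\omega$, $\omega\in\Omega$, its fibers.

We call $\omega\in\Omega$ \emph{inner} if $|\omega|_\infty\le j_\Lambda$, and \emph{outer} otherwise. The inner indices are the $j\one$ with $l\le j\le j_\Lambda$, and
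$$
F_{l\one}=\{\beta:\ |\beta|_\infty\le l\},\qquad F_{j\one}=\{\beta:\ |\beta|_\infty=j\},\quad l<j\le j_\Lambda.
$$
If $\omega$ is outer, $j=|\omega|_\infty$, and $\tau$ is the largest balanced index with $\tau\le\omega$, then
\begin{equation}\label{Fib}
F_\omega=\{\beta:\ \beta\vee\tau=\omega,\ |\beta|_\infty=j\}.
\end{equation}
Indeed, if $\omega(\beta)=\beta\vee\tau'=\omega$ with balanced $\tau'$, then $\tau'\le\tau\le\omega$, so $\beta$ lies in the right-hand side. Conversely, for all $\beta$ in the right-hand side the chains (\ref{Chain}) pass through $\omega\in\Lambda$ and coincide from there on. These $\beta$ therefore have a common image, which is $\omega$ because $F_\omega\ne\emptyset$.

In all cases $\omega$ is the largest element of $F_\omega$, and $\{\beta:\beta\le\omega\}\setminus F_\omega$ is monotone. By (\ref{Span}), applied in $V_\omega$, the space $S_{F_\omega}$ consists of the functions in $V_\omega$ that vanish on $\Sigma_\omega\setminus\Sigma(F_\omega)$. It thus has the basis $\{\phi_{\omega,P}:P\in\Sigma(F_\omega)\}$. Since $S_\Lambda$ is the direct sum of the $S_{F_\omega}$, the functions
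\begin{equation}\label{Basis}
\psi_P=\big(\mu_\omega2^{2|\omega|_\infty-|\omega|_1}\big)^{-1/2}\phi_{\omega,P},\qquad \omega=\omega(\ell(P)),\quad P\in\Sigma(\Lambda),
\end{equation}
form a basis $\Psi_\mu$ of $S_\Lambda$ for any weights $\mu_\omega>0$. It satisfies (\ref{H}) because $0\le\phi_{\omega,P}\le\phi_{\ell(P),P}$. (For the optimization of subspace weights in the redundant splitting of $S_\Lambda$ into full grid spaces, see \cite{GHO2015}.)

Converting between $\Psi_\mu$ and Faber--Schauder coefficients takes one full grid hierarchization, or its inverse, in each $V_\omega$. As $\dim V_\omega\le2^d\dim S_{F_\omega}$, the total cost is $O(\dim S_\Lambda)$ arithmetic operations.

\subsection{Stability bounds}
Let $\Pi_\omega$ be the projector that retains the Faber--Schauder terms with level in $F_\omega$. By (\ref{L2}), the coefficients with respect to $\Psi_\mu$ satisfy
$$
\sum_Pc_P(v)^2\approx q_\mu(v):=\sum_{\omega\in\Omega}\mu_\omega4^{|\omega|_\infty}\nL{\Pi_\omega v}^2.
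$$
We compare $q_\mu$ with the energy by the technique of \cite{GO1994,O2018}. Grouping the $\Pi_\omega v$ by $|\omega|_\infty$, and using (\ref{BPX}) and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{n}
\nH{v}^2\le Cn_\mu q_\mu(v),\qquad n_\mu:=\max_j\sum_{\omega\in\Omega:\,|\omega|_\infty=j}\mu_\omega^{-1}.
\end{equation}

For the opposite direction, note that $\Pi_\omega$ is a signed sum of at most $2^{d+1}$ operators $I_\beta$ with $\omega-\one\le\beta\le\omega$. For inner $\omega$ this is clear. For outer $\omega$, the set $\{\beta:\beta\vee\tau=\omega\}$ is a box with sides $\{\omega_i\}$ or $\{1,\ldots,\omega_i\}$. Its projector is a tensor product of the univariate operators $I_{\omega_i}-I_{\omega_i-1}$ or $I_{\omega_i}$, and by (\ref{Fib}) we obtain $\Pi_\omega$ by multiplying it with $\mathrm{Id}-I_{(j-1)\one}$. Hence (\ref{Int}) gives
\begin{equation}\label{Pi}
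\nL{\Pi_\omega w}^2\le C2^{|(\gamma-\omega)_+|_1}\nL{w}^2,\qquad w\in V_\gamma.
\end{equation}
Call a pair $(\omega,\gamma)\in\Omega\times\Lambda$ \emph{active} if $\beta\le\gamma$ for some $\beta\in F_\omega$. For all other pairs, $\Pi_\omega$ vanishes on $V_\gamma$. Put
$$
E(\omega,\gamma)=2|\omega|_\infty-2|\gamma|_\infty+|(\gamma-\omega)_+|_1.
$$
Apply (\ref{Pi}) to the prewavelet components of $v$. The Cauchy--Schwarz inequality and (\ref{PW}) then yield
\begin{equation}\label{m}
4^{|\omega|_\infty}\nL{\Pi_\omega v}^2\le C\Big(\sum_{\gamma:\,(\omega,\gamma)\ \mathrm{active}}2^{E(\omega,\gamma)}\Big)\nH{v}^2.
\end{equation}
Let $m_{in}$ and $m_{out}$ be the sums of $\mu_\omega2^{E(\omega,\gamma)}$ over all active pairs with inner and outer $\omega$, respectively. For every $\Lambda$ we have shown
\begin{equation}\label{Up}
\kappa^*_\Lambda\le\kappa(\Psi_\mu)\le Cn_\mu(m_{in}+m_{out}).
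\end{equation}

In a sampling form the inner part can be treated exactly. Let $q_{out}$ be the part of $q_\mu$ with outer $\omega$, and put $v_0=I_{j_\Lambda\one}v$. Since $\Pi_\omega=\Pi_\omega I_\omega$, the form $q(v)=\nH{v_0}^2+q_{out}(v)$ is a sampling form. Inequality (\ref{n}) for $v-v_0$ reads
\begin{equation}\label{v0}
\nH{v-v_0}^2\le Cn_\mu q_{out}(v).
\end{equation}
Suppose that $n_\mu\le C$, and that $q_{out}(v)\le M\nH{v}^2$ on $S_\Lambda$ for some $M\ge1$. Then the triangle inequality gives $c\nH{v}^2\le q(v)\le CM\nH{v}^2$, and so
\begin{equation}\label{Up0}
\kappa^\circ_\Lambda\le CM.
\end{equation}

\subsection{The case $d=2$}
Take $l=1$ and $\mu_\omega=1$. No $\beta\in\Lambda$ has two entries larger than $j_\Lambda$. The outer fibers are therefore the nonempty sets $\{\beta\in\Lambda:\beta_i=j\}$ with $j>j_\Lambda$ and $i=1,2$. Thus $n_\mu\le2$, and each outer $\Pi_\omega$ is the univariate operator $I_j-I_{j-1}$ acting in one variable $x_i$. The univariate Faber--Schauder system is orthogonal in $H_0^1(0,1)$, and $\nL{f'}^2=3\cdot4^j\nL{f}^2$ on its $j$-th block. It follows that $q_{out}(v)\le\frac13\nH{v}^2$, and by (\ref{v0}) that $\nH{v_0}\le C\nH{v}$.

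For the inner terms we recall the argument for Yserentant's estimate \cite{Y1986}. Write $v_0=\sum_{J=1}^{j_\Lambda}w^J$, where $w^J\in V_{J\one}$ collects the prewavelet components of $v_0$ with $|\gamma|_\infty=J$. By (\ref{Pi}) and (\ref{PW}),
$$
2^j\nL{\Pi_{j\one}v}=2^j\nL{\Pi_{j\one}v_0}\le C\sum_{J=j}^{j_\Lambda}2^J\nL{w^J}\le Cj_\Lambda^{1/2}\nH{v_0},\qquad j\le j_\Lambda.
$$
Squaring and summing, we get $q_\mu(v)\le Cj_\Lambda^2\nH{v}^2$. With (\ref{n}) and (\ref{Up0}), this gives
\begin{equation}\label{Up2}
\kappa(\Psi_\mu)\le Cj_\Lambda^2,\qquad\kappa^\circ_\Lambda\le C\qquad(d=2).
\end{equation}

\section{Lower estimates: arbitrary interpolatory bases}\label{sec4}
\subsection{Functions that no single full grid tells apart}
Let $v$ and finitely many $u_B$ be functions in $S_\Lambda$. Suppose that for every $\beta\in\Lambda$ either $I_\beta v=0$, or $I_\beta v=I_\beta u_B$ for some $B$. Then every sampling form satisfies $q(v)\le\sum_Bq(u_B)$, term by term. Consequently,
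\begin{equation}\label{Cover}
\nH{v}^2\le\kappa^\circ_\Lambda\sum_B\nH{u_B}^2.
\end{equation}
We apply this to a function $v$ that oscillates only in $x_1$. A full grid in $\Lambda$ that detects the oscillation must be coarse in some of the other directions. In these directions we can set $v$ to zero on most of the cube without changing its values on that grid.

Let $d\ge3$, $\Lambda=\Lambda_{k,a}$, and $1\le s\le d-2$. By (\ref{Comp}) we may assume that $k$ is large. Put
\begin{equation}\label{j}
j=\Big\lfloor\frac{bk}{b+s}\Big\rfloor=\xi_s+O(1),
\end{equation}
and $y=g(j)/(d-1)=\sigma_s\xi_s+O(1)$. By (\ref{g}), every index with $s+1$ entries equal to $j$ and all other entries equal to $1$ belongs to $\Lambda$.

Let $v$ be the sum of all Faber--Schauder functions of level $(j,1,\ldots,1)$; such block sums also serve as test functions in \cite{O2018}. Then $0\le v\le1$,
\begin{equation}\label{v}
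\nH{v}^2\ge\nL{\partial_1v}^2=3^{1-d}4^j,
\end{equation}
and $I_\beta v=0$ whenever $\beta_1<j$. For each $B\subset\{2,\ldots,d\}$ with $|B|=s$, let $\gamma^B\in\Lambda$ have entries $j$ on $\{1\}\cup B$ and $1$ elsewhere. Note that $v\in V_{\gamma^B}$. The set
$$
\Gamma_B=\{\beta\le\gamma^B:\ |\beta_B|_1+(d-1-s)|\beta_B|_\infty\le(d-1)y\}
$$
is monotone. Define $u_B\in V_{\gamma^B}$ to be equal to $v$ on $\Sigma(\Gamma_B)$ and zero at all other nodes of $\Sigma_{\gamma^B}$.

To check the hypothesis of (\ref{Cover}), take $\beta\in\Lambda$ with $\beta_1\ge j$. The index $\beta'=\beta\wedge j\one$ lies in $\Lambda$ and has $\beta'_1=|\beta'|_\infty=j$. By (\ref{g}),
$$
\beta'_2+\ldots+\beta'_d\le(d-1)y.
$$
Let $B$ consist of the positions of the $s$ smallest of these $d-1$ numbers. Each of the remaining $d-1-s$ numbers is at least $|\beta'_B|_\infty$, so $\beta\wedge\gamma^B\in\Gamma_B$. Hence
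$$
I_\beta u_B=I_{\beta\wedge\gamma^B}u_B=I_{\beta\wedge\gamma^B}v=I_\beta v.
$$

Next we count nodes. We have $|\Sigma(\Gamma_B)|\le2^j\sum_\alpha2^{|\alpha|_1}$, where the sum is over all $\alpha\in\mathbb{N}^s$ with $|\alpha|_1+(d-1-s)|\alpha|_\infty\le(d-1)y$. The terms with $|\alpha|_\infty\le y$ contribute at most $C2^{sy}$ to this sum. If $|\alpha|_\infty=m>y$, then $|\alpha|_1\le sy-(m-y)$, because $s\le d-2$. With $\epsilon=1/(2s+2)$, the terms belonging to such an $m$ contribute at most
$$
2^{(1-\epsilon)(sy-(m-y))}\sum_{|\alpha|_\infty\le m}2^{\epsilon|\alpha|_1}\le C2^{(1-\epsilon)(sy-(m-y))+\epsilon sm}=C2^{sy-(m-y)/2}.
$$
Summing over $m$ gives $|\Sigma(\Gamma_B)|\le C2^{j+sy}$. By (\ref{BPX}) and (\ref{L2}),
$$
\nH{u_B}^2\le C4^j\nL{u_B}^2\le C4^j2^{-(s+1)j}|\Sigma(\Gamma_B)|\le C4^j2^{-s(j-y)}.
$$
There are fewer than $2^d$ sets $B$, and $s(j-y)=s(1-\sigma_s)\xi_s+O(1)$. Inserting this and (\ref{v}) into (\ref{Cover}), and choosing the best $s$, we arrive at
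\begin{equation}\label{Low1}
\kappa^\circ_{\Lambda_{k,a}}\ge c2^{\theta k}.
\end{equation}

\subsection{Functions that vanish on a coarse grid}
Bases are subject to a second restriction. Let $\Psi$ be an interpolatory HB, and let $u\in S_\Lambda$ vanish on $\Sigma_{m\one}$ for some $m\ge1$. By (\ref{Span}), the expansion of $u$ contains only $\psi_P$ with $|\ell(P)|_\infty>m$. Let $u_i$ collect the terms for which $i$ is the first position with $\ell_i(P)>m$. By (\ref{Span}) with $\Gamma=\{\beta\in\Lambda:\beta_i\le m\}$, the function $u_i$ vanishes on the hyperplanes $x_i\in2^{-m}\mathbb{Z}$. As the $u_i$ use disjoint sets of coefficients,
\begin{equation}\label{Split}
u=\sum_{i=1}^du_i,\qquad\sum_{i=1}^d\nH{u_i}^2\le\kappa(\Psi)\nH{u}^2.
\end{equation}
The univariate Friedrichs inequality gives $\nL{u_i}\le2^{-m}\nH{u_i}$, and therefore
\begin{equation}\label{Fr}
4^m\nL{u}^2\le d\,\kappa(\Psi)\nH{u}^2.
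\end{equation}

Let $d\ge3$, $\Lambda=\Lambda_{k,a}$ with $k$ large, and $2\le s\le d-1$. Define $j$ by (\ref{j}), let $\gamma=(j,\ldots,j,1,\ldots,1)\in\Lambda$ have $s+1$ entries $j$, and put $m=\lfloor(s-1)j/(s+1)\rfloor$. With $z$ the center of the cube, set
$$
u=\phi_{\one,z}-e,\qquad e=\sum_{P\in\Sigma_{\gamma\wedge m\one}}\phi_{\one,z}(P)\,\phi_{\gamma,P}.
$$
This perforates the coarsest hat function at the critical scaling familiar from homogenization \cite{CM1997}. We have $I_{m\one}u=I_{\gamma\wedge m\one}u=0$ and $\nL{e}^2\le C2^{(s+1)(m-j)}\le C4^{-j}$. Thus $\nL{u}\ge c$ for large $k$, while $\nH{u}\le C$ by (\ref{BPX}). Now (\ref{Fr}) gives $\kappa(\Psi)\ge c4^m$. With the best $s$,
\begin{equation}\label{Low2}
\kappa^*_{\Lambda_{k,a}}\ge c2^{\theta'k}.
\end{equation}

For $d=2$ and arbitrary $\Lambda$ we use (\ref{Split}) with $m=1$ and a logarithmic profile, in the spirit of the lower bounds for substructuring methods in \cite{BS2000}. We may assume that $p=\lfloor j_\Lambda/2\rfloor\ge4$. The function
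$$
u=\sum_{n=1}^p\big(\phi_{n\one,z}-\phi_{(p+n)\one,z}\big)\in S_\Lambda
$$
vanishes at $z$, and $\nH{u}^2\le Cp$ by (\ref{BPX}). For $2^{-p}\le\rho\le2^{-p/2-1}$, the vanishing properties of $u_1$ and $u_2$ give
$$
u_1(z+(0,\rho))=0,\qquad u_1(z+(\rho,0))=u(z+(\rho,0))\ge\tfrac12\lfloor p/2\rfloor.
$$
Applying the Cauchy--Schwarz inequality on the quarter circle that joins these two points, and integrating over $\rho$, we get
$$
\nH{u_1}^2\ge cp^2\int_{2^{-p}}^{2^{-p/2-1}}\frac{d\rho}{\rho}\ge cp^3.
$$
So (\ref{Split}) implies
\begin{equation}\label{Low3}
\kappa^*_\Lambda\ge cj_\Lambda^2\qquad(d=2).
\end{equation}

\section{Summary}\label{sec5}
The estimates of the last two sections match for the standard and energy-optimized sparse grid spaces, and for all index sets in two dimensions.

\begin{theo}\label{theo1}
(i) Let $d\ge3$, $-\infty<a<1$, and let $\theta,\theta'$ be given by (\ref{theta}) with $b=1-a$. The infimal condition numbers of interpolatory HB and of sampling forms on $S_k^a$ satisfy
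$$
\kappa^*_{\Lambda_{k,a}}\approx2^{k\max(\theta,\theta')},\qquad\kappa^\circ_{\Lambda_{k,a}}\approx2^{k\theta},\qquad k\ge1,
$$
with constants depending only on $d$ and $a$. If $0\le a<1$, then $\theta'\le\theta$. In particular, for the standard sparse grid spaces $S_k$ both quantities are of exact order $2^{\theta k}$, where
$$
\theta=\max_{s=1,\ldots,d-2}\frac{s(d-1-s)}{(s+1)(d-1)}.
$$
(ii) Let $d=2$, and let $\Lambda$ be any finite nonempty monotone index set. Then $\kappa^*_\Lambda\approx j_\Lambda^2$ and $\kappa^\circ_\Lambda\approx1$, with absolute constants. For $S_k$ this gives $\kappa^*_\Lambda\approx k^2$.

In both cases the order of $\kappa^*_\Lambda$ is attained by a hat function basis (\ref{Basis}), which can be converted to and from the Faber--Schauder basis in $O(\dim S_\Lambda)$ operations.
\end{theo}

We first compare the result with (\ref{FS}). For $S_k$ the exponents are as follows.
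\begin{center}
\begin{tabular}{l|ccccccc}
$d$ & 2 & 3 & 4 & 5 & 6 & 7 & 9\\ \hline
Faber--Schauder basis \cite{O2018} & 1/2 & 2/3 & 3/4 & 4/5 & 5/6 & 6/7 & 8/9\\
best interpolatory HB & 0 & 1/4 & 1/3 & 3/8 & 2/5 & 4/9 & 1/2
\end{tabular}
\end{center}
With $r=s+1$, the expression to be maximized equals $(d+1-r-d/r)/(d-1)$. Hence
$$
\theta\le\frac{\sqrt d-1}{\sqrt d+1},
$$
with equality if $d$ is a square. The critical functions $u_B$ are thus refined in about $\sqrt d$ directions, whereas the hat function that produces the exponential factor in (\ref{FS}) is refined in all $d$. For every $a<1$, the exponent $\max(\theta,\theta')$ is strictly below the exponent $(d-1)b/(b+d-1)$ found in \cite{O2018}, since each term in (\ref{theta}) is smaller than $sb/(b+s)$. The theorem also shows that, for $d\ge3$ and $0\le a<1$, redundant sampling forms gain only a constant factor over (\ref{Basis}).

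\medskip
{\bf Proof} of Theorem \ref{theo1}. Part (ii) follows from (\ref{Comp}), (\ref{Up2}) and (\ref{Low3}). The cost was discussed after (\ref{Basis}). The lower bounds in (i) follow from (\ref{Comp}), (\ref{Low1}) and (\ref{Low2}). If $0<b\le1$ and $s\ge1$, then $b+s\ge(b+1)(s+1)/2$, so
$$
\frac{b}{b+s}\cdot\frac{2(s-1)}{s+1}\le\frac{b}{b+1}\cdot\frac{4(s-1)}{(s+1)^2}\le\frac{b}{2(b+1)}\le\theta.
$$
This gives $\theta'\le\theta$ for $0\le a<1$.

It remains to prove the upper bounds in (i). Let $\Lambda=\Lambda_{k,a}$ and $\Theta=\max(\theta,\theta')$. We choose
$$
l=\min(j_\Lambda,\lceil\Theta k/2\rceil),\qquad\mu_\omega=(1+\eta)^d,
$$
where for $\omega\in\Omega$ we write
$$
j=|\omega|_\infty,\qquad t=\min_i\omega_i,\qquad\eta=|\omega|_1-j-(d-1)t\ge0.
$$
By (\ref{m}), (\ref{Up}) and (\ref{Up0}), it is enough to show that
\begin{equation}\label{Goal}
n_\mu\le C,\qquad m_{out}\le C2^{\theta k},\qquad m_{in}\le C2^{\Theta k}.
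\end{equation}

\emph{The bound for $n_\mu$.} For each $j\le j_\Lambda$ there is at most one $\omega$, and it has $\eta=0$. If $\omega$ is outer, then $\omega\ne j\one$. Its successor in the chain (\ref{Chain}) exceeds it by a unit vector, has the same maximum $j$, and is not in $\Lambda$. By (\ref{g}),
\begin{equation}\label{Sat}
(d-1)t+\eta=|\omega|_1-j=\lfloor g(j)\rfloor.
\end{equation}
So $j$ and $\eta$ determine $t$. After one maximal entry of $\omega$ is removed, the others exceed $t$ by $\eta$ in total. Thus at most $d(1+\eta)^{d-2}$ indices $\omega$ share the same $j$ and $\eta$, and $n_\mu\le d\sum_{\eta\ge0}(1+\eta)^{-2}\le2d$.

\emph{Counting pairs.} There are at most $k^{2d}$ pairs $(\omega,\gamma)$, and $\mu_\omega\le Ck^d$. The pairs with $E(\omega,\gamma)\le d$ therefore contribute at most $Ck^{3d}\le C2^{\theta k}$, and can be discarded. For an active pair put
$$
J=|\gamma|_\infty,\qquad A=\{i:\ \gamma_i\ge\omega_i\},\qquad s=|A|-1.
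$$
We treat each of the $2^d$ sets $A$ separately. If $A\ne\emptyset$, let $h_s(y)=\min(sy,g(y))$. By (\ref{g}),
$$
\delta:=J+h_s(J)-|\gamma_A|_1\ge0,
$$
and the definition of $E$ becomes
\begin{equation}\label{E}
E(\omega,\gamma)=2j-J+h_s(J)-\delta-|\omega_A|_1.
\end{equation}
For $s\ge1$ and $n\ge1$ we have
\begin{equation}\label{Count}
\#\{\gamma\in\Lambda:\ |J-\xi_s|+\delta\le n\}\le Cn^d.
\end{equation}
Indeed, such $\gamma$ satisfy $|\gamma_A|_1=(s+1)\xi_s+O(n)$. Since all entries are at most $\xi_s+n$, this forces $\gamma_i=\xi_s+O(n)$ for $i\in A$. Since $|\gamma|_1\le J+g(J)=(s+1)\xi_s+O(n)$, it also forces $\gamma_i=O(n)$ for $i\notin A$.

\emph{The bound for $m_{out}$.} Let $\omega$ be outer, and let $\beta\in F_\omega$ satisfy $\beta\le\gamma$. Every position with $\beta_i=\omega_i$ belongs to $A$. By (\ref{Fib}), one such position has $\beta_i=j$, so $A\ne\emptyset$ and $J\ge j$. For $i\notin A$ we have $\beta_i<\omega_i$, and (\ref{Fib}) gives $\omega_i=\tau_i\le t+1$. Using (\ref{Sat}) and $g(j)\ge g(J)$, we obtain
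$$
|\omega_A|_1\ge j+st+\eta-(d-1-s)\ge j+\sigma_sg(J)+(1-\sigma_s)\eta-d.
$$
With $f_s=h_s-\sigma_sg$, formula (\ref{E}) now yields
$$
E(\omega,\gamma)\le f_s(J)-(J-j)-\delta-(1-\sigma_s)\eta+d.
$$
For $s=0$ and $s=d-1$ we have $f_s\le0$, so these pairs have been discarded. For $1\le s\le d-2$, the function $f_s$ has slope $s+\sigma_sb>0$ to the left of $\xi_s$ and slope $-(1-\sigma_s)b<0$ to the right. By (\ref{theta2}), its maximum is $s(1-\sigma_s)\xi_s\le\theta k+C$. Thus
$$
E(\omega,\gamma)\le\theta k+C-cD,\qquad D:=|J-\xi_s|+\delta+(J-j)+\eta.
$$
By (\ref{Count}) and the count after (\ref{Sat}), at most $Cn^{2d}$ pairs have $D\le n$, and they satisfy $\mu_\omega\le(1+n)^d$. Therefore
$$
m_{out}\le C2^{\theta k}\Big(1+\sum_{n\ge1}n^{3d}2^{-cn}\Big)\le C2^{\theta k}.
$$

\emph{The bound for $m_{in}$.} Now $\omega=j\one$ with $l\le j\le j_\Lambda$, and $\mu_\omega=1$. An active pair can have $A=\emptyset$ only if $j=l$. These pairs contribute at most $\sum_\gamma4^{l-|\gamma|_\infty}\le C4^l\le C2^{\Theta k}$. If $A\ne\emptyset$, then $J\ge j$, and (\ref{E}) reads
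$$
E(\omega,\gamma)=h_s(J)-J-\delta-(s-1)j.
$$
This is nonpositive for $s=0,1$. For $s\ge2$, the function $h_s(y)-y$ has slope $s-1>0$ to the left of $\xi_s$ and slope $-b-1$ to the right. Hence
$$
E(\omega,\gamma)\le(s-1)(\xi_s-l)-c\big(|J-\xi_s|+\delta+j-l\big).
$$
By (\ref{Count}), these pairs contribute at most $C2^{(s-1)(\xi_s-l)}$. If $l=j_\Lambda=\lfloor\xi_{d-1}\rfloor$, we use $\xi_{d-1}/\xi_s=(b+s)/(b+d-1)\ge\sigma_s$ to get
$$
(s-1)(\xi_s-l)\le s(1-\sigma_s)\xi_s+C\le\theta k+C.
$$
Otherwise $l\ge\Theta k/2$, and (\ref{theta2}) gives
$$
(s-1)(\xi_s-l)\le\frac{s+1}2\,\Theta k-\frac{s-1}2\,\Theta k+C=\Theta k+C.
$$
This establishes (\ref{Goal}) and the theorem.\hfill$\Box$

\medskip
The weights only remove a power of $k$. The choice $\mu_\omega=1$ is equivalent to Jacobi scaling, and then (\ref{Sat}) gives $n_\mu\le Ck^{d-2}$, while $m_{in}$ and $m_{out}$ do not increase. For instance, if $d=3$, the narrowed hat functions with Jacobi scaling have condition number $O(k2^{k/4})$ on $S_k$.

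The lower bounds depend on the use of the componentwise order in (\ref{H}). If one only asks that $\psi_P(Q)=0$ for $|\ell(Q)|_1<|\ell(P)|_1$, then $H_0^1$ orthonormalization of the Faber--Schauder functions from fine to coarse levels produces an admissible basis with condition number $1$.

For $d\ge3$ and general monotone $\Lambda$, the inequalities (\ref{Up}), (\ref{Cover}) and (\ref{Split}) remain valid, but we do not know the order of $\kappa^*_\Lambda$. We have also not tracked how the constants depend on $d$ and $a$.

\end{document}
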